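# Memory–Sample Trade-offs for Off-Policy Actor-Critic Under the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples an off-policy learner loses by being incremental, and how much replay recovers them. The task is to find an $\epsilon$-stationary point of a smooth, box-constrained policy class from one trajectory of a known behavior policy. Nothing is assumed about value-function features. The number of parameters, the mixing time and the bit length of a transition are polylogarithmic in $1/\epsilon$. Importance ratios are at most $\gamma^{-q}$, and the width $\sum_a\max_w\pi_w(a|s)$ of the policy class is at most $\gamma^{-p}$.

For $q>2$, where emphatic traces can have infinite variance, and for $1\le p\le q$, we find the minimax sample complexity up to logarithmic factors, at every memory size above a polylogarithmic minimum. It is $\epsilon^{-q-1}$ with polylogarithmic memory and $\epsilon^{-q}$ with unlimited memory. If $p\ge2$, the faster rate takes $\epsilon^{-p}$ bits. If $p<2$, the required memory exponent lies strictly between $p$ and $2$, and it decreases as the data become more off-policy. The lower bound holds for every one-pass learner, whatever its computing power. The matching algorithm replays rare long trajectory segments and streams short ones. Its replay version uses an exhaustive search.

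## 1 Introduction and Related Works

A transition generated by a fixed behavior policy carries information about every target policy, so an off-policy learner could keep it and use it again. Replay methods do so (Lin, 1992). Incremental methods process each transition once and store only $O(n)$ numbers for $n$ parameters. Maei (2018) showed that this restriction is compatible with exact gradients. His Gradient Actor-Critic corrects the update direction of Off-PAC (Degris et al., 2012) using a state-value critic and two traces. This leaves open the statistical price of the restriction.

Later work clarified the gradient formula (Imani et al., 2018) and proved convergence up to the approximation error of learned critics (Zhang et al., 2020; Huang & Jiang, 2022). Without accurate critics one relies on products of importance ratios, whose variance can be infinite (Sutton et al., 2016). This is the curse of horizon (Liu et al., 2018). Truncation controls the variance (Zhang & Whiteson, 2022), and slow minimax rates are known for off-policy evaluation (Hu & Wager, 2023; Mehrabi & Wager, 2024). These results do not give lower bounds in terms of memory. Kumar et al. (2026), in a different actor-critic setting, leave the trade-off between buffer size and samples to future work. The stationarity lower bounds of Arjevani et al. (2023) and Paczolay et al. (2026) concern oracles, and do not cover a learner that sees whole transitions.

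In this paper we determine the trade-off in the infinite-variance regime, under the assumptions of Section 2. The distance from the behavior policy sets the batch sample size. The memory needed to attain that sample size also depends on how much the target policies differ from one another. For the widest classes it is as large as the batch itself, up to logarithms. For narrower classes it is polynomially smaller.

The algorithm combines Maei's traces with the momentum estimator of Cutkosky & Orabona (2019). Its buffers use sensitivity sampling (Langberg & Schulman, 2010), which is related to importance resampling (Schlegel et al., 2019).

The lower bound builds on memory lower bounds for parity learning (Raz, 2016; Garg et al., 2021). For a single noisy parity, the optimal inverse-square dependence on the bias is known (arXiv:2612.49123). Sharan et al. (2019) and Marsden et al. (2022) treat regression and convex optimization. We need a statement for many interlocking secrets, and derive it from the decomposition of Forbes & Kelley (2018) and hypercontractivity. Hiding a path in a smooth landscape goes back to Vavasis (1993) and Hubáček & Yogev (2017). We store the height of our path in the binary partial sums of Fenwick (1994).

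## 2 RL Setting and Notations

The MDP has finite state and action sets, discount $\gamma\in(0,1)$, and random rewards in a finite subset of $[-1,1]$. The behavior policy $\pi_b>0$ has stationary distribution $d$. The target policies $\pi_w>0$ are indexed by a box $\mathcal W\subset\mathbb R^n$, and $\Gamma$ is the projection onto $\mathcal W$. We write $\rho_t=\pi_w(a_t|s_t)/\pi_b(a_t|s_t)$ and
$$J(w)=\sum_s d(s)V^{\pi_w}(s).$$
This equals Maei's objective for the GTD(1) solution with a constant feature, because the least-squares residual then has mean zero under $d$.

Fix $\gamma$, constants $1<W\le C$, and $c_0\ge5$. Put $\ell=\log(1/\epsilon)$. We assume the following.

- **(A1)** The behavior chain is irreducible and stationary. From any state, its law after $j\tau$ steps is within total variation $2^{-j}$ of $d$, for every $j$.
- **(A2)** The numbers $n$ and $\tau$, and the bit length of a transition, are at most $\ell^{c_0}$. Also $\mathcal W\subset[-1/\epsilon,1/\epsilon]^n$.
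- **(P1)** The map $w\mapsto\pi_w(a|s)$ is $C^2$, with $\|\nabla\log\pi_w\|\le1$ and $\|\nabla^2\log\pi_w\|\le1$.
- **(P2)** The envelope $\bar\pi(a|s)=\max_w\pi_w(a|s)$ satisfies $\bar\pi\le C\pi_b$ and $\sum_a\bar\pi(a|s)\le W$.

Define $p\le q$ by
$$C=\gamma^{-q},\qquad W=\gamma^{-p}.$$
**Throughout, $q>2$**, that is, $\gamma^2C>1$. The condition $p\ge1$, used for the lower bound, says that $W\ge1/\gamma$.

Constants depend only on $\gamma,C,W,c_0$, and $\epsilon$ is sufficiently small. A tilde hides powers of $\ell$. A quantity is *negligible* if it is smaller than every fixed power of $\epsilon$.

## 3 The Problem Formulation

A point $w$ is *$\epsilon$-stationary* if $\|\Gamma(w+\nabla J(w))-w\|\le\epsilon$. For $\epsilon=0$ these are the rest points of Maei's projected ODE.

An *$M$-bit learner* knows $\pi_b$, the policy class and the constants above. It reads $T$ consecutive transitions once, in order, and retains $M$ bits between transitions. Each update may be randomized, time-dependent and computationally unrestricted. The output is computed from the final memory state. Traces, critics, learned models and replay buffers are all allowed and all count toward $M$.

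Let $T^*(\epsilon,M)$ be the least $T$ for which $M$-bit learners can output an $\epsilon$-stationary point with probability $2/3$ on every problem satisfying our assumptions. Put
$$\bar p=\max\{p,2\},\qquad \Delta=M^{-1/\bar p},\qquad
\vartheta=\begin{cases}\epsilon,&p\ge2,\\ \min\{1,\max\{\epsilon,(M\epsilon^2)^{1/(2-p)}\}\},&p<2.\end{cases}$$

**Theorem 1 (The Memory–Sample Trade-off).** *Let $q>2$. There is a constant $c_1$ such that for all $M\ge\ell^{c_1}$, provided $p\ge1$ or $M\ge\epsilon^{-2/3}$,*
$$T^*(\epsilon,M)=\tilde\Theta\big(\epsilon^{-q}+\Delta\,\vartheta^{2-q}\epsilon^{-3}\big).\tag{1}$$

*Proof.* Combine Theorems 2 and 3 below. ∎

For $M=\epsilon^{-\mu}$, the rate is $\epsilon^{-q-\max\{0,E\}}$ with the following values of $E$.

| Regime | $E$ |
|---|---|
| $p\ge2$ | $1-\mu/p$ |
| $1\le p<2,\ \mu\le p$ | $1-\mu/2$ |
| $1\le p<2,\ \mu>p$ | $1-\mu/2-\frac{q-2}{2-p}(\mu-p)$ |

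For $p\ge1$ there are three consequences.

- Memory that is linear, or even polynomial, in $n$ costs a factor $\tilde\Theta(1/\epsilon)$ in samples.
- If $p\ge2$, the batch rate $\epsilon^{-q}$ is reached at $\mu^*=p$. When $W=C$, the learner needs essentially as many bits as samples.
- If $p<2$, it is reached at $\mu^*=p+(2-p)^2/(2q-2-p)$, which decreases in $q$. For $p=1$, a batch of size $\epsilon^{-3}$ calls for $\epsilon^{-4/3}$ bits, while a batch of size $\epsilon^{-10}$ calls for only $\epsilon^{-18/17}$.

## 4 The Gradient Direction of $J(w)$, Depth by Depth

Fix any critic $V$ with $|V|\le1/(1-\gamma)$, possibly $V=0$. Let $\delta_t=r_{t+1}+\gamma V(s_{t+1})-V(s_t)$. Along a stationary behavior trajectory, define
$$X_h(w)=\gamma^{h-1}\rho_0\cdots\rho_{h-1}\delta_{h-1},\qquad J_h(w)=\mathbb E X_h(w).$$
The critic terms telescope, so $J=\sum_sd(s)V(s)+\sum_{h\ge1}J_h$. By (P1),
$$\max\{|X_h|,\|\nabla X_h\|,\|\nabla^2X_h\|\}\le O(h^2\gamma^h)\,\rho_0\cdots\rho_{h-1}.\tag{2}$$
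The product of ratios has mean $1$ and is at most $C^h$. In particular, $J$ is $O(1)$-smooth.

Let $H=O(\ell)$ be the least integer with $\gamma^H\le\epsilon/\ell^3$. Depths beyond $H$ contribute $o(\epsilon)$ to $\nabla J$. A *segment* consists of $H$ consecutive transitions. Within a segment, $\nabla X_{t+1}=\rho_t\delta_t\psi_t$, where
$$f_t=\gamma\rho_{t-1}f_{t-1},\qquad \psi_t=f_t\nabla\log\pi_w(a_t|s_t)+\gamma\rho_{t-1}\psi_{t-1},\tag{3}$$
with $f_0=1$ and $\psi_{-1}=0$. These are the Gradient-AC traces for a single starting time.

A *depth-$h$ buffer* reads $N$ independent segments and keeps the first $h$ transitions of each with probability
$$P_h=\prod_{t<h}\frac{\bar\pi(a_t|s_t)}{C\pi_b(a_t|s_t)}.$$
Its estimate is $\hat J_h(w)=N^{-1}\sum_{\rm kept}X_h(w)/P_h$.

**Lemma 1 (Size and Accuracy of a Buffer).** *Let $1\le h\le K\le H$. For a suitable $N=\tilde O(\gamma^{2h-2K}C^h)\le\tilde O(\epsilon^{-q})$, the following holds with probability $1-O(\ell^{-2})$. The buffer occupies $\tilde O(\gamma^{(2-p)h-2K})$ bits, and $|\hat J_h-J_h|$ and $\|\nabla\hat J_h-\nabla J_h\|$ are at most $\gamma^K$ on all of $\mathcal W$.*

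*Proof.* Count a discarded segment as zero. Each summand and its gradient are then unbiased. By (2) and $\pi_w\le\bar\pi$, their norms are at most $\tilde O(\gamma^hC^h)$ and have mean $\tilde O(\gamma^h)$. Their second moments are therefore $\tilde O(\gamma^{2h}C^h)$.

The functions and their gradients are $\epsilon^{-O(1)}$-Lipschitz, so it suffices to consider a net of $\mathcal W$ with $\exp(O(n\ell))$ points. Apply Bernstein's inequality at each net point and in each coordinate, with tolerance $\gamma^K/(2\sqrt n)$. Since $\gamma^K\le\gamma^h$, the stated $N$ suffices.

By (P2) and successive conditioning, $\mathbb EP_h\le(W/C)^h$. Markov's inequality gives the size bound. ∎

When $p<2$, the deepest terms take the most samples to estimate and the fewest bits to store. The algorithm exploits this.

## 5 Replay-AC: A Gradient Actor-Critic with a Bounded Buffer

Let $M'=M/\ell^{c_1}\ge1$, and let $H_1$ be the largest $K\in\{0,\dots,H\}$ with $\gamma^{-\bar pK}\le M'$. If $p\ge2$, put $H_2=H$. If $p<2$, let $H_2$ be the least element of $\{0,\dots,H\}$ such that $\gamma^{(2-p)h-2H}\le M'$ whenever $H_2<h\le H$. These choices give
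$$\gamma^{H_1}=\tilde O(\max\{\epsilon,\Delta\}),\qquad \gamma^{H_2}=\tilde\Omega(\vartheta).\tag{4}$$
For a fresh segment, write $G(w)=\sum_{t<H_2}\rho_t\delta_t\psi_t$.

**Algorithm 1: Replay-AC**

1. Fill buffers of accuracy $\gamma^{H_1}$ at depths $h\le H_1$. Let $w_0$ maximize $\sum_{h\le H_1}\hat J_h$ to within $\epsilon$. Discard these buffers.
2. Fill buffers of accuracy $\gamma^H$ at depths $H_2<h\le H$. Let $\hat G=\sum_{H_2<h\le H}\nabla\hat J_h$.
3. Let $v_0$ be the average of $G(w_0)$ over $\lceil1/\alpha\rceil$ segments.
4. For $i=0,\dots,I-1$, using one fresh segment for both evaluations of $G$, set
$$w_{i+1}=\Gamma\big(w_i+\beta(v_i+\hat G(w_i))\big),\qquad v_{i+1}=G(w_{i+1})+(1-\alpha)\big(v_i-G(w_i)\big).$$
5. Output $w_i$ for an index $i<I$ drawn uniformly in advance.

The algorithm aborts if a buffer exceeds the size in Lemma 1. Between segments it skips $O(\tau\ell)$ transitions.

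### 5.1 Convergence Analysis of Replay-AC

**Theorem 2 (Upper Bound).** *Let $q>2$, $0<p\le q$ and $M\ge\ell^{c_1}$, with $c_1$ large enough. For suitable $\alpha,\beta,I$, Replay-AC is an $M$-bit learner that finds an $\epsilon$-stationary point with probability $2/3$ from $\tilde O(\epsilon^{-q}+\Delta\vartheta^{2-q}\epsilon^{-3})$ transitions.*

*With $H_1=0$ and $H_2=H$, it uses no buffer, no search and $O(n)$ registers. It then needs $\tilde O(\tau\epsilon^{-q-1})$ transitions, for any $n$ and $\tau$.*

*Proof.* There are $\epsilon^{-O(1)}$ segments. By (A1), they can be coupled to independent stationary segments with failure probability $o(1)$. Lemma 1 holds for all buffers with probability $1-o(1)$. Condition on buffers for which it holds. Each occupies $\tilde O(M')$ bits.

Step 1 and (2) give $\max J-J(w_0)\le\Delta_0$ for a known $\Delta_0=O(H^2\gamma^{H_1}+\epsilon)$. Put $\epsilon_0=\epsilon/100$. Step 2 gives
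$$\|\mathbb EG(w)+\hat G(w)-\nabla J(w)\|\le\epsilon_0\quad\text{for all }w.$$
By (2) and Minkowski's inequality, there is $\sigma\ge1$ with $\sigma^2=\tilde O(\gamma^{(2-q)H_2})$ such that
$$\mathbb E\|G(w)\|^2\le\sigma^2,\qquad \mathbb E\|G(w)-G(w')\|^2\le\sigma^2\|w-w'\|^2.$$
Take $\alpha=\epsilon_0^2/\sigma^2$, $\beta=\epsilon_0/(4\sigma^2)$ and $I=\lceil1/\alpha+\Delta_0/(\beta\epsilon_0^2)\rceil$.

Let $D_i=w_{i+1}-w_i$ and $e_i=v_i-\sum_{h\le H_2}\nabla J_h(w_i)$. The difference $e_{i+1}-(1-\alpha)e_i$ is the conditionally centered version of $\alpha G(w_{i+1})+(1-\alpha)(G(w_{i+1})-G(w_i))$. Hence
$$\mathbb E\|e_{i+1}\|^2\le(1-\alpha)\mathbb E\|e_i\|^2+2\alpha^2\sigma^2+2\sigma^2\mathbb E\|D_i\|^2,\tag{5}$$
and $\mathbb E\|e_0\|^2\le\alpha\sigma^2$. The projection satisfies $\langle v_i+\hat G(w_i),D_i\rangle\ge\|D_i\|^2/\beta$. Since $J$ is $O(1)$-smooth and $\beta=o(1)$, Young's inequality gives
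$$J(w_{i+1})-J(w_i)\ge\frac{\|D_i\|^2}{4\beta}-\beta\|e_i\|^2-\beta\epsilon_0^2.\tag{6}$$

Let $\bar e$ and $\bar D$ be the averages over $i<I$ of $\mathbb E\|e_i\|^2$ and $\mathbb E\|D_i\|^2/\beta^2$. Summing (5) and (6) yields
$$\bar e\le3\epsilon_0^2+\bar D/8,\qquad \bar D\le8\epsilon_0^2+4\bar e.$$
Thus $\bar D\le40\epsilon_0^2$ and $\bar e\le8\epsilon_0^2$.

On a box, $\|\Gamma(w+v)-w\|\le\|\Gamma(w+\beta v)-w\|/\beta$ for $\beta\le1$. The stationarity residual at $w_i$ is therefore at most $\|D_i\|/\beta+\|e_i\|+\epsilon_0$. Its mean at the output is below $11\epsilon_0$, so it exceeds $\epsilon$ with probability at most $0.11$. The sample bounds follow from Lemma 1, (4) and $I=O(\sigma^2\epsilon^{-2}+\Delta_0\sigma^2\epsilon^{-3})$.

Finally, under (A2) every register is bounded by $\epsilon^{-O(1)}$. Rounding to $O(\ell)$ bits, while keeping $w_i\in\mathcal W$, changes (5) and (6) by an arbitrarily high fixed power of $\epsilon$. For large $c_1$, the registers and buffers fit in $M$ bits. ∎

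## 6 A Landscape with a Hidden Path

We now turn to the lower bound. The learner will have to recover a chain of secret keys, one after another. Rewards at a short delay supply the height along the chain. Rewards at a long delay supply an indispensable part of each new key.

Let $L\ge8$ be a power of two, let $m$ be a multiple of three, let $g>0$, and put $\eta=80mg$. The *keys* are $x_1=0$ and independent uniform vectors $x_2,\dots,x_L\in\mathbb F_2^m$. Each key has three blocks of $m/3$ bits, called its *salt*, *challenge* and *response*. Write $\bar x_\iota=(-1)^{x_\iota}$.

Let $\langle j\rangle$ be the largest power of two dividing $j$. Key $j$ has the *slot* $c(j)=(\langle j\rangle,\ j\bmod4\langle j\rangle)$ and the *lifetime* $(j-2,\ j+\langle j\rangle+1)$. There are $O(\log L)$ slots, and keys in the same slot have disjoint lifetimes.

The variables are a clock $u\in[1,L]$ and one vector $y^c\in[-1,1]^m$ for each slot. The *alignment* of key $j$ is the coordinatewise product $z_j=y^{c(j)}\bar x_j$.

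Let $\Phi$ be the $C^2$ step that is $0$ below $-1$, is $1$ above $1$, and has $\Phi'(s)=\cos^2(\pi s/2)$ in between. Define
$$\zeta(s)=\Phi(2s+1)\Phi(3-2s),\qquad \zeta_j^\pm(u)=\zeta(u-\min\{j,j\pm1\}),$$
$$\omega_j(u)=\Phi(u-j)-\Phi(u-j-\langle j\rangle),\qquad B_l(z)=\prod_\iota\Phi(8z_\iota-2l-1)\quad(l=0,1,2).$$
Then $\zeta=1$ on $[0,1]$ and $|\zeta'|\le2$. Both $\zeta_j^\pm$ and $\omega_j$ vanish outside the lifetime of $j$. The bump $B_l$ vanishes unless all coordinates exceed $l/4$, and equals $1$ when all are at least $(l+1)/4$.

Call a pair $(\pm,\iota)$ *far* if the sign is $+$ and $\iota$ lies in the response block. Let $K(\pm,\iota)$ be the challenge block for a far pair, and the set of all $m$ coordinates otherwise. The landscape is
$$\Psi=\Psi_0+\eta\sum_j\langle j\rangle\omega_j(u)B_2(z_j)+g\sum_{j,\pm,\iota}\zeta_j^\pm(u)\,B_1\big(z_j|_{K(\pm,\iota)}\big)(1+z_{j\pm1,\iota}),\tag{7}$$
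where $\Psi_0=-\eta u/2+g\,\zeta(u-1)\sum_\iota(1+z_{1,\iota})$. Here and below, terms with $j\pm1\notin\{1,\dots,L\}$ are omitted.

**Lemma 2 (Stationary Points Reveal the Last Key).** *Suppose that every coordinate of $(u,y)$ in which $|\partial\Psi|\ge g$ lies within $1/4$ of the endpoint toward which that derivative points. Then $\operatorname{sign}y^{c(L)}=\bar x_L$.*

*Proof.* Choose $i\in\{1,\dots,L-1\}$ with $u\in[i,i+1]$. At this $u$, each slot enters $\Psi$ through at most one key, and every term is nondecreasing in every alignment coordinate. Call key $j$ *held* if all $z_{j,\iota}\ge3/4$.

Suppose that $B_2(z_j)>0$ for one key $j\in\{i,i+1\}$, and let $j'$ be the other. All $B_1$ factors of key $j$ equal $1$, and so does $\zeta(u-i)$. Thus $\partial\Psi/\partial z_{j',\iota}\ge g$ for every $\iota$, and $j'$ is held. Exchanging the two keys shows that $j$ is held too. If $i=1$, the term $\Psi_0$ forces key $1$ to be held. So either both keys are held, or $i\ge2$ and $B_2(z_i)=B_2(z_{i+1})=0$.

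Now consider $\partial_u\Psi$. At most four of the $\zeta_j^\pm$, together with the factor in $\Psi_0$, have nonzero derivative. Their terms contribute at most $5\cdot2\cdot2mg=\eta/4$ in absolute value. The first sum in (7) contributes
$$\eta\sum_j\langle j\rangle\big[\Phi'(u-j)-\Phi'(u-j-\langle j\rangle)\big]B_2(z_j).\tag{8}$$
Only $j\in\{i,i+1\}$ can contribute positively. In the second case above, this gives $\partial_u\Psi\le-\eta/4$, which contradicts the hypothesis because $u\ge2$.

Hence both keys are held, and replacing every $B_2(z_j)$ by $1$ can only decrease (8). For $k\in\{i,i+1\}$, the solutions of $j+\langle j\rangle=k$ are $j=k-2^l$ with $2^l<\langle k\rangle$. Their weights $\langle j\rangle$ sum to $\langle k\rangle-1$. So (8) is at least $\eta(\Phi'(u-i)+\Phi'(u-i-1))=\eta$, and $\partial_u\Psi\ge\eta/4$. It follows that $u\ge L-1/4$, so $i+1=L$ and key $L$ is held. ∎

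## 7 An MDP Whose Objective Is the Landscape

Set $m=3\lceil\ell^3\rceil$, $g=3\ell^4\epsilon$ and $w=\ell^4(u,y)$. Let $Q\ge\ell^4$ be a power of $\ell$, fixed below, and assume $\Delta\ge8Q\epsilon$. This implies $Q\vartheta\le1$. Choose the remaining parameters as follows.

- $L$ is the largest power of two not exceeding $\Delta/(Q\epsilon)$.
- $h_1=0$ if $p<2$. Otherwise $h_1$ is the largest integer with $\gamma^{h_1}\ge\Delta$.
- $h_2$ is the largest integer with $\gamma^{h_2}\ge Q\vartheta$.

Both depths are at most $H$.

**Actions.** An action consists of a gate bit and a direction in $\mathbb F_2^{r_0}$, where $r_0=\lceil\log_2(WH)\rceil$. Its sign $\operatorname{sgn}(a)=\pm1$ is read from the first bit of the direction. The behavior policy opens the gate with probability $W/C$ and independently picks a uniform direction. If $W=C$, closed-gate actions are omitted.

Fix $U\subset\mathbb F_2^{r_0}$ of size $\lceil2^{r_0}/W\rceil$, and put
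$$\nu=|U|2^{-r_0},\qquad\nu_b=\nu W/C,\qquad\nu_\pi=(H+\nu_b)/(H+1).$$
For $h\le H$ we have $\nu^h\le3\gamma^{ph}$, $\nu_b^h\le3\gamma^{qh}$ and $\nu_\pi^h\ge1/3$.

**Episodes.** At each step in a reset state, an episode begins with probability $1/(H+1)$. Its type is drawn uniformly from a list. One type is *public* and has depth $0$. The others are in the following table, where $c$ is a slot, $\iota\le m$ and $o\in\{0,1\}$.

| | Height type $(c)$ | Pointer type $(c,\pm,\iota,o)$ |
|---|---|---|
| Depth $h$ | $h_1$ | $h_2$ if $(\pm,\iota)$ is far, otherwise $h_1$ |
| Coordinates $K$ | all | $K(\pm,\iota)$ |
| Weight of key $j$ | $\eta\langle j\rangle$ | $g$ |
| Message of key $j$ | $1$ | $(\bar x_{j\pm1,\iota})^o$ |
| Factor $F_j(x)$ | $\omega_j(u)B_2(y^c\bar x)$ | $\zeta_j^\pm(u)B_1(y^c\bar x)\,(y_\iota^{c(j\pm1)})^o$ |

Only keys with $c(j)=c$ take part in an episode. The variable $x$ ranges over $\mathbb F_2^K$, and $y^c$ and $x_j$ are restricted to $K$ where needed. Pointer episodes with a far pair are *far*. The other non-public episodes are *near*.

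A non-public episode draws a uniform *context*, consisting of matrices $A_1,\dots,A_h\in\mathbb F_2^{r_0\times K}$ and row vectors $A_0\in\mathbb F_2^K$ and $A'\in\mathbb F_2^{1+\log_2L}$. An episode has $h$ steering steps and one final step, and then returns to the reset state. The state records the type, the context and the steering actions so far.

Let $\operatorname{hit}(x)$ indicate that, at each steering step $l$, the gate was open and the direction lay in $A_lx+U$. With $[j]$ the binary expansion of $j$, put $\chi_j(x)=(-1)^{A_0x+A'[j]}$.

**Rewards.** The stationary probability $\varpi$ of being at the final step of a given type is the same for all types. There are $O(\ell^4)$ types, so $\varpi=\Omega(\ell^{-5})$. Put $\kappa=\min\{1/2,W-1\}$ and
$$\Lambda_h=\varpi\kappa\sum_{t\ge0}\gamma^t\nu_\pi^{\min\{t,h\}}\nu_b^{\max\{h-t,0\}}=\Omega(\gamma^h\ell^{-5}).$$
The *signal* of a participating key is
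$$Y_j=\frac{\text{weight}}{\Lambda_h}\,\operatorname{hit}(x_j)\,\chi_j(x_j)\cdot\text{message},$$
and other keys have signal zero. The final step pays $\xi\operatorname{sgn}(a)$, where $\xi=\pm1$ has mean $\sum_jY_j$, clipped to $[-1,1]$. In a public episode $\xi=1$. All other rewards are zero.

**Policies.** At the reset state, $\pi_w=\pi_b$. At steering step $l$, the policy follows $\pi_b$ with probability $1/(H+1)$, and otherwise opens the gate. In the latter case the direction is uniform on $A_lx+U$ with probability $B_0(y^c\bar x)$, and uniform on $\mathbb F_2^{r_0}$ with the remaining probability. At most one $x$ has $B_0(y^c\bar x)>0$.

At the final step,
$$\pi_w(a|s)=\pi_b(a|s)\big(1+\kappa\operatorname{sgn}(a)F\big),\qquad F=\sum_{j,x}F_j(x)\chi_j(x).$$
At most one summand is nonzero. In a public episode, $F=\Psi_0/\Lambda_0$. Neither the policy class nor the state transitions depend on the secret keys.

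**Signal sizes.** Put $\lambda=g/\Lambda_{h_2}$ and $\sigma_j=\eta\langle j\rangle\nu^{h_1/2}/\Lambda_{h_1}$. If $p\ge1$ or $M\ge\epsilon^{-2/3}$, we can choose $Q$ so that
$$\max\Big\{\frac{\eta L}{\Lambda_0},\ \frac{\eta L}{\Lambda_{h_1}},\ \sqrt M\sum_j\sigma_j,\ \lambda,\ \max\{L,M\}\lambda^2\nu^{h_2}\Big\}\le\ell^{-3}.\tag{9}$$
To check this, note that $\sum_j\langle j\rangle=O(L\ell)$. Up to powers of $\ell$ that do not depend on $Q$, the first four entries are at most $1/Q$, and the last is at most $\max\{L,M\}\,\epsilon^2(Q\vartheta)^{p-2}$.

If $p\ge2$, then $\max\{L,M\}\le(Q\epsilon)^{-p}$, so this expression is at most $Q^{-2}$. If $p<2$, then $\epsilon^2\vartheta^{p-2}=\min\{\epsilon^p,1/M\}$. Moreover $L\le\epsilon^{-p}$ when $p\ge1$, and $L\le M$ when $M\ge\epsilon^{-2/3}$. The expression is then at most $Q^{p-2}$. This proves (9).

Say that a far episode *overflows* if $|\sum_jY_j|>1/4$. By (9), near episodes always have $\sum_j|Y_j|\le\ell^{-3}$.

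**Lemma 3 (Properties of the Hard Instance).** *The instance satisfies (A1), (A2), (P1) and (P2). Under random keys and the behavior policy, an episode overflows with negligible probability. With probability $1-o(1)$ over the keys, every $\epsilon$-stationary point has $\operatorname{sign}y^{c(L)}=\bar x_L$.*

*Proof.* From any state, the chain is at the reset state after $H+1$ steps with probability at least $1/4$. So (A1) holds with $\tau=3(H+1)$. We have $n=O(\ell^4)$, transitions have $O(\ell^4\log\ell)$ bits, and $\ell^4L\le1/\epsilon$. This gives (A2).

At a steering step, the envelope is at most a mixture of $\pi_b$ and the measure giving mass $1/|U|$ to each open-gate action. Since $\nu\ge1/W$, it satisfies (P2). At a final step, $|F|\le1$ and $1+\kappa\le W$.

The ratio $\rho$ is at least $1/(H+1)$, and its first and second partial derivatives in $(u,y)$ are $O(1)$. The score and its derivative thus have norms $O(\ell^3)$ and $O(\ell^6)$ in these variables. The scaling by $\ell^4$ gives (P1).

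In a far episode, the rows of $A_0,\dots,A_h$ are linearly independent except with negligible probability. Fix such a context and the actions. The signal $Y_j$ depends only on the challenge of key $j$ and the response of key $j+1$. For $j\ge2$, the signals are therefore independent and symmetric, bounded by $\lambda$, with variance at most $\lambda^2\nu^{h_2}$. Also $|Y_1|\le\lambda$. By (9) and Bernstein's inequality, overflow has probability $\exp(-\Omega(\ell^3))$.

Next compute $J$ without clipping. The expected reward at a final step is $\kappa F\sum_jY_j$. Types, timing and contexts do not depend on the policy, and steering does not use $(A_0,A')$. Averaging over $(A_0,A')$ removes every product $\chi_j(x)\chi_{j'}(x_{j'})$ except those with $j=j'$ and $x=x_j$.

If $F_j(x_j)\ne0$, then $B_0(y^c\bar x_j)=1$. Each target steering step then meets its condition in $\operatorname{hit}(x_j)$ with probability $\nu_\pi$, and each behavior step does so with probability $\nu_b$. Since the initial state is drawn from $d$, a final step at time $t$ follows $\min\{t,h\}$ target steering steps, the rest being behavior steps. Summing over $t$ produces the factor $\Lambda_h$. Each non-public type thus contributes $\sum_j\text{weight}\cdot F_j(x_j)$, and the public type contributes $\Psi_0$. The total is (7).

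It remains to account for clipping. By Markov's inequality, with probability $1-o(1)$ over the keys, the behavior probability $\epsilon'$ of overflow is negligible. Its probability under a target policy, at any time, is at most $C^H\epsilon'$. By (P1), clipping changes $\nabla J$ by at most $\sum_t\gamma^t(t+1)LC^H\epsilon'$, which is negligible.

Thus $|\partial\Psi|\ge g$ implies that the corresponding derivative of $J$ in $w$ has the same sign and exceeds $\epsilon$ in absolute value. At an $\epsilon$-stationary point, that coordinate lies within $\epsilon$ of the endpoint toward which the derivative points. Lemma 2 applies. ∎

## 8 The Lower Bound for Bounded-Memory Learners

A *program* has $2^M$ states, with $M\ge1$, and a fixed initial state. It reads signs $\xi_1,\dots,\xi_T$ using randomized, time-dependent transitions. For $Y\in[-1,1]^T$, let $P(Y)=(P_v(Y))_v$ be the law of its final state when the signs are independent with means $Y$. Write $Y^S=\prod_{t\in S}Y_t$. We use $|\cdot|_1$ for the norm of a vector and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

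**Lemma 4 (Weak Orthogonal Signals).** *Let $Y,Y'$ be random vectors in $[-1,1]^T$, let $k\ge1$, and let $\Sigma\sqrt M\le1/2$. Suppose that for all sets $S,S'$ of size at most $k$:*

1. *if $S\ne S'$, each of $Y^S,Y'^S$ is orthogonal to each of $Y^{S'},Y'^{S'}$;*
2. *$\|Y^S\|_2,\|Y'^S\|_2\le\Sigma^{|S|}$ and $\|Y^S-Y'^S\|_2\le|S|\,\sigma\,\Sigma^{|S|-1}$.*

*Then*
$$\big\||P(Y)-P(Y')|_1\big\|_2\le8\sigma\sqrt M+4T2^{-k}.\tag{10}$$
*Moreover, for any random variables $0\le D_v\le2$,*
$$\mathbb E\sum_vP_v(Y)D_v\le4\max_v\|D_v\|_2+4T2^{-k}.\tag{11}$$

*Proof.* We use Bonami's hypercontractive inequality (see O'Donnell, 2014). For a function $f$ on the uniform cube and $0<\theta\le1$, it states that
$$\sum_S\theta^{|S|}\hat f(S)^2\le\|f\|_{1+\theta}^2.$$
Let $P_{t,v}$ be the multilinear polynomial giving the probability of state $v$ after $t$ steps. It takes values in $[0,1]$, and $\sum_vP_{t,v}=1$. Taking $\theta=1/M$ and applying Hölder's inequality gives
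$$\sum_v\Big(\sum_{|S|=j}\hat P_{t,v}(S)^2\Big)^{1/2}\le M^{j/2}\sum_vP_{t,v}(0)^{M/(M+1)}\le2M^{j/2}.\tag{12}$$

Write $P_v=P_v^{<k}+R_v$, where $P_v^{<k}$ contains the monomials of degree below $k$. Orthogonality and (12) give
$$\sum_v\|P_v^{<k}(Y)\|_2\le2\sum_{j\ge0}2^{-j}=4,$$
$$\sum_v\|P_v^{<k}(Y)-P_v^{<k}(Y')\|_2\le2\sigma\sqrt M\sum_{j\ge1}j2^{1-j}=8\sigma\sqrt M.$$

Following Forbes & Kelley (2018), group the monomials of $R_v$ by their $k$-th smallest index $t$. This gives
$$R_v=\sum_t\sum_{v'}G_{t,v'}\,P_{t,v'\to v}.$$
Here $G_{t,v'}$ consists of the degree-$k$ monomials of $P_{t,v'}$ that contain $t$. The factor $P_{t,v'\to v}$ is the probability of ending at $v$ from state $v'$ at time $t$, so it is nonnegative and sums to one over $v$. Therefore $\sum_v|R_v(Y)|\le\sum_{t,v'}|G_{t,v'}(Y)|$. By orthogonality and (12), this has $L^2$ norm at most $2T2^{-k}$, and the same holds for $Y'$.

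The triangle inequality now gives (10). For (11), apply Cauchy–Schwarz to the low-degree part and use $D_v\le2$ on the remainder. ∎

**Theorem 3 (Lower Bound).** *Let $q>2$ and $M\ge1$, with $p\ge1$ or $M\ge\epsilon^{-2/3}$. Then $T^*(\epsilon,M)=\tilde\Omega(\epsilon^{-q}+\Delta\vartheta^{2-q}\epsilon^{-3})$. This holds even if the learner knows the state transition law.*

*Proof.* **Step 1: the term $\epsilon^{-q}$.** This is the usual combination-lock argument. Use the reset mechanism above with a single type, whose depth $h$ is the largest integer with $\gamma^h\ge\epsilon\ell^2$. One steering action has behavior probability $1/C$. Every target takes it with probability $H/(H+1)$ and otherwise follows $\pi_b$.

The final action $a=\pm1$ is uniform under $\pi_b$ and has ratio $1+\kappa aw/2$, where $w\in[-1,1]$. It pays $ba$ if the designated action was taken at all $h$ steps, and zero otherwise. The sign $b$ is unknown.

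Then $bJ'(w)=\Omega(\gamma^h/H)>\epsilon$, so every $\epsilon$-stationary point is within $\epsilon$ of $b$. If $T\le C^h/10$, all observed rewards vanish with probability at least $0.9$. For one value of $b$, the success probability is then at most $0.55$. Since $C^h=\tilde\Omega(\epsilon^{-q})$, this proves the first term.

If $\Delta<8Q\epsilon$, the second term is $\tilde O(\epsilon^{-q})$ and we are done. Otherwise use the instance of Section 7, and put
$$N=\lfloor(8\lambda^2\nu_b^{h_2})^{-1}\rfloor=\tilde\Omega(\vartheta^{2-q}\epsilon^{-2}),\qquad t_0=0,\qquad t_j=(j-1)N\quad(j\ge1).$$
We show that a learner reading at most $t_{L-1}=\tilde\Omega(\Delta\vartheta^{2-q}\epsilon^{-3})$ transitions succeeds with probability $o(1)$ over random keys.

**Step 2: public data.** From now on, $t\le t_L$ indexes episodes. Call the states and actions in these episodes the *public data*. Their law does not depend on the keys. Given the types, the contexts are independent and uniform, and the steering actions are independent draws from $\pi_b$. This includes an episode in progress at time zero.

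Given the public data, the learner is a program reading the reward signs $\xi_t$. Its state stops changing once the learner halts.

Put $k=\lceil\ell^{3/2}\rceil$. Call the contexts *good* if the following holds for each of the three blocks. Take at most $2k$ episodes whose coordinate sets contain that block. Then every nonempty sum of rows of their matrices $A_0,\dots,A_h$, restricted to the block, has Hamming weight greater than $2k$.

Each such sum is uniform. Goodness therefore fails with probability at most
$$3(t_L+1)^{2k}\,2^{2k(r_0H+1)}\,(m+1)^{2k}\,2^{-m/3}.$$
This is negligible, because $t_L=\epsilon^{-O(1)}$ and $m/3\ge\ell^3$.

**Step 3: hybrid experiments.** In experiment $i$, for every $j\le i$, delete the near signal of key $j$ from episodes $t\le t_j$. Far signals are never deleted. Experiment $1$ is the real one.

The salt of $x_L$ occurs only in the near signals of keys $L-1$ and $L$. In experiment $L$, the learner sees neither, so its output determines $x_L$ with probability at most $2^{-m/3}$. By Lemma 3, it suffices to show that the joint law of the keys, public data and final memory changes by $o(1)$ between experiments $1$ and $L$.

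Compare experiments $i-1$ and $i$, where $2\le i\le L$. Given the keys, they use the same transitions after episode $t_i$, so we only compare the memory at that time. In both experiments, replace each far mean by
$$Y_{i-1}+\operatorname{clip}_{[-1/2,1/2]}\Big(\sum_{j\ne i-1}Y_j\Big).$$
This changes nothing unless an episode overflows, so its effect is negligible.

Let $Z$ be the challenge of key $i-1$. Let $X$ consist of the response of key $i$ and the salts of keys $i+1,\dots,L$. Fix all other blocks, and fix public data with good contexts. Inspection of the messages gives two periods.

- *Early episodes, $t\le t_{i-2}$.* The near signals of keys $i-2$ and $i-1$ are absent. The only signals depending on $(Z,X)$ are the near signals of keys $j\ge i$ and the far signal of key $i-1$. This period is empty when $i\le3$.
- *The window, $t_{i-2}<t\le t_i$.* Once $Z$ is also fixed, the only signals depending on $X$ are again the near signals of keys $j\ge i$ and the far signal of key $i-1$. Call the latter the *leak*.

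In either period, each non-public mean is a fixed offset plus a varying part, both at most $1/2$ in absolute value. A program can simulate such a sign by choosing, with equal probabilities, a sign with twice the offset as its mean or an input sign with twice the varying part as its mean. We may therefore absorb the offsets into the program and double the varying parts.

**Step 4: the hypotheses of Lemma 4.** We verify them for all varying signals in the early period, and for the near signals in the window with $Z$ fixed. Each signal has an associated uniform block. It is the response for the near signal of key $i$, the salt for the near signal of a key $j>i$, and $Z$ for the early far signal.

For orthogonality, expand a product over $S$ and $S'$ into products of individual signals. Take $t\in S\triangle S'$, and consider one expanded product as a function of the block associated with its factor at $t$. The hit indicators expand into characters given by sums of rows of $A_1,\dots,A_h$. The messages contribute a character of weight at most $2k$. The row $A_0$ of episode $t$ occurs exactly once. By goodness, every resulting character is nontrivial, so the product has mean zero.

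For the moment bounds, goodness implies that the hit indicators belonging to any $k$ distinct episodes are independent across those episodes. A hit at depth $h$ has probability at most $\nu^h$. Bound each varying part by the sum of the absolute values of its signals, which depends only on the hits. By Minkowski's inequality, the doubled bound has $L^2$ norm at most
$$\Sigma=2\sum_j\sigma_j+2\lambda\nu^{h_2/2},$$
and (9) gives $\Sigma\sqrt M\le1/2$. The two experiments differ only in the near signal of key $i$. Independence and a telescoping expansion of $Y^S-Y'^S$ give hypothesis 2 with $\sigma=2\sigma_i$.

In both applications, the right side of (10) is therefore at most
$$\epsilon_i:=16\sigma_i\sqrt M+4t_L2^{-k}.$$

**Step 5: the leak.** Let $D_v(Z,X)$ be the $\ell_1$ distance between the two laws of the memory at $t_i$, when the window starts from state $v$. Let $D_v(\xi,Z,X)$ be the same distance when the vector $\xi$ of input signs carrying the leak is fixed. By (10),
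$$\mathbb E_XD_v(\xi,Z,X)^2\le\epsilon_i^2\quad\text{for every }\xi,Z.$$

In both experiments, $\xi$ has density $\prod_t(1+2Y_{t,i-1}\xi_t)$ with respect to uniform signs, where $t$ runs over the far episodes of the window. The second moment of this density is at most
$$\Xi=\prod_t\big(1+4\lambda^2\operatorname{hit}_t(Z)\big),$$
which does not depend on $X$. Convexity and Cauchy–Schwarz give $D_v(Z,X)^2\le\Xi\,\mathbb E_\xi D_v(\xi,Z,X)^2$, with $\xi$ uniform. Hence $\|D_v\|_2\le\epsilon_i(\mathbb E_Z\Xi)^{1/2}$.

Let $P$ and $P'$ be the two laws of the memory at the start of the window. The distance at $t_i$ is at most $|P-P'|_1+\sum_vP_vD_v$. Applying (10) and (11) to the early period bounds its mean by
$$2\epsilon_i+4\epsilon_i(\mathbb E_Z\Xi)^{1/2}.$$

Finally, average over the steering actions. Given the contexts and $Z$, the hits in far episodes are independent with probability $\nu_b^{h_2}$. The window has at most $2N$ episodes, so
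$$\mathbb E\,\Xi\le(1+4\lambda^2\nu_b^{h_2})^{2N}\le3.$$
By Jensen's inequality, consecutive experiments differ by at most $9\epsilon_i$ plus a negligible amount. By (9),
$$\sum_i\epsilon_i\le16\ell^{-3}+4Lt_L2^{-k}=o(1).$$
The learner thus succeeds with probability $o(1)$ over random keys, and hence also for some fixed choice of keys. ∎

## 9 Conclusions and Future Works

Under our assumptions, with $q>2$ and $p\ge1$, an incremental actor-critic built on Maei's traces is sample-optimal up to logarithms among all learners with polylogarithmic memory. It still needs a factor $\tilde\Theta(1/\epsilon)$ more samples than a learner with unrestricted memory. Equation (1) gives the value of every intermediate memory size. The matching algorithm also indicates what to store: segments selected by the envelope of the policy class and, when the class is narrow, mainly the long ones.

Several questions remain. For $p<1$ and $M<\epsilon^{-2/3}$, Theorem 2 holds but we have not proved a matching lower bound. The first step of Replay-AC is an exhaustive search, so the trade-off for polynomial-time learners may be worse. Our constants depend on the discount factor, and we have not optimized the powers of $n$. The hard policy class is built for the proof and depends on $\epsilon$ and $M$. Log-linear or Gaussian policies may need less memory.

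## References

*An optimal memory lower bound for learning parity with noise.* arXiv:2612.49123.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., & Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

Cutkosky, A., & Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.

Degris, T., White, M., & Sutton, R. S. (2012). Off-policy actor-critic. *ICML*.

Fenwick, P. M. (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24.

Forbes, M. A., & Kelley, Z. (2018). Pseudorandom generators for read-once branching programs, in any order. *FOCS*.

Garg, S., Kothari, P. K., Liu, P., & Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. *RANDOM*.

Hu, Y., & Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

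Huang, J., & Jiang, N. (2022). On the convergence rate of off-policy policy optimization methods with density-ratio correction. *AISTATS*.

Hubáček, P., & Yogev, E. (2017). Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*.

Imani, E., Graves, E., & White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.

Kumar, N., Dahan, T., Cohen, L., Barua, A., Ramponi, G., Levy, K. Y., & Mannor, S. (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.

Langberg, M., & Schulman, L. J. (2010). Universal ε-approximators for integrals. *SODA*.

Lin, L.-J. (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning* 8.

Liu, Q., Li, L., Tang, Z., & Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

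Maei, H. R. (2018). Convergent actor-critic algorithms under off-policy training and function approximation. arXiv:1802.07842.

Marsden, A., Sharan, V., Sidford, A., & Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.

Mehrabi, M., & Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., & Restelli, M. (2026). Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.

Schlegel, M., Chung, W., Graves, D., Qian, J., & White, M. (2019). Importance resampling for off-policy prediction. *NeurIPS*.

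Sharan, V., Sidford, A., & Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

Sutton, R. S., Mahmood, A. R., & White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17.

Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization* 3.

Zhang, S., Liu, B., Yao, H., & Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*.

Zhang, S., & Whiteson, S. (2022). Truncated emphatic temporal difference methods for prediction and control. *JMLR* 23.
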